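# NONMONOTONE GRADIENT PROJECTION WITH ARBITRARILY RARE RESETS OF THE REFERENCE VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone gradient projection algorithm of Hager and Zhang requires only that its reference value be reset infinitely often. Under this rule, a subsequence of the iterates is known to approach stationarity. For box constraints and bounded iterates, it is shown that every cluster point is stationary, however rare the resets, if the cost is quadratic, or if it is real analytic and the stationary cluster points satisfy strict complementarity. The second case includes unconstrained analytic problems. In that case the iterates also converge, with the sublinear rates known for monotone methods, provided the age of the reference value at iteration $k$ is $o(k)$. The proofs use the cost at an auxiliary point obtained from the iterate by a truncated Newton step. Three examples, with specially chosen trial stepsizes, show the limits of the theory. Stationarity can fail for a $C^\infty$ cost. Without strict complementarity, it can fail for a cost with a Lipschitz Hessian and Łojasiewicz exponent $3/4$. For a cubic polynomial, the iterates can fail to converge when the age is an arbitrarily small fixed fraction of $k$.

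**Key words.** nonmonotone gradient projection, box constrained optimization, unbounded memory, Łojasiewicz inequality, degenerate optimization

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

We study the nonmonotone gradient projection algorithm (NGPA) of Hager and Zhang [12] for the problem

$$\min\{f(x): x\in\mathcal B\},\qquad \mathcal B=\{x\in\mathbb R^n: l\le x\le u\}. \tag{1.1}$$

The bounds satisfy $l<u$ and may be infinite, so unconstrained optimization is included.

The line search of the NGPA compares each trial value with a reference value $f_k^r$. Call iteration $k$ a *reset* if $f_k^r$ does not exceed the largest of the last $M$ function values. The NGPA requires infinitely many resets, but it places no limit on their spacing. Under this rule, Theorem 2.2 of [12] shows that a subsequence of the iterates approaches stationarity. To obtain convergence of the whole sequence, even for strongly convex $f$, Corollary 2.3 of [12] assumes that the gaps between resets are bounded. We ask what the rule implies without this assumption. Is every cluster point stationary, and do the iterates converge?

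We first review what is known. The line search of Grippo, Lampariello, and Lucidi (GLL) [10] uses the largest function value in a window of fixed length. They proved that every cluster point is stationary. Birgin, Martínez, and Raydan [4] extended this to projected gradients, and Dai [5] proved linear convergence for strongly convex costs. Adaptive reference values go back to Toint [17] and to Dai and Zhang [6]. Hager, Phan, and Zhang [11] carried the rule of [12] over to composite problems. They again obtain a subsequence in general, and rates for convex problems when the gaps are bounded.

For nonconvex costs, convergence of the iterates is usually derived from the Łojasiewicz inequality [14]. For monotone methods, see Absil, Mahony, and Andrews [1] and Attouch and Bolte [3]. The GLL search was treated by Qian and Pan [15] and by Jia and Wang [13]. Qian, Tao, Pan, and Qi [16] obtained convergence and rates for a large class of nonsmooth problems; see also [18, 19]. To our knowledge, all of this work assumes bounded memory. The standard argument passes an estimate backward through the window, one iteration at a time, and loses a constant factor at each iteration. For example, the constant in [16, Prop. 3] is exponential in the memory.

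We show that for a broad class of smooth problems, no bound on the memory is needed. The iterates are assumed to be bounded.

- *Stationarity* (Theorem 4.1, Corollary 4.2). Every cluster point is stationary, whatever the spacing of the resets, if $f$ is analytic and the stationary cluster points are nondegenerate. A Lipschitz Hessian and a weak form of the Łojasiewicz inequality can replace analyticity. Nondegeneracy is not needed for quadratic costs, at local minimizers, or at isolated stationary points of a $C^2$ cost where an error bound holds.
- *Convergence* (Theorem 5.1). In the nondegenerate analytic case, the iterates converge if the reset times satisfy $k_{i+1}/k_i\to1$. For a Łojasiewicz exponent in $(1/2,1)$, the rates are those of [3]. Thus slightly more than logarithmically many resets suffice.
- *Sharpness* (Theorems 6.2–6.4). For suitably chosen trial stepsizes, stationarity can fail for a $C^\infty$ cost that just misses our Łojasiewicz condition. It can also fail for a nonanalytic cost that violates only nondegeneracy. The limit $1$ for $k_{i+1}/k_i$ cannot be replaced by a larger absolute constant.

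The main tool is a *shadow* of the iterate. It is obtained by moving the nearly active components to their bounds and taking a Newton step in the directions of large positive curvature. The algorithm never computes this point. Although $f$ may oscillate along the iterates, it decreases along their shadows, up to an error of the order of the square of the Armijo decrement.

The picture of fast oscillations across a valley goes back to Gelfand and Tsetlin [9], and it is made precise near minimizers in [8]. Arora, Li, and Panigrahi [2] follow a projection of the iterate onto a manifold of minimizers. They, and Damian, Nichani, and Lee [7], show that oscillations cause a slow drift through the third derivative. Our estimate bounds this drift without assuming a minimizer, a manifold, or a gap in the spectrum of the Hessian. Two of our examples exploit the drift. Our treatment of the active components is motivated by the quadratic estimate in [12, Lem. 5.2].

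Section 2 states the algorithm and its elementary properties. Section 3 analyzes a step near a stationary point. Section 4 proves stationarity of the cluster points, and section 5 proves convergence of the iterates. The examples are in section 6.

We write $g(x)$ for the gradient of $f$ as a column vector, and set $g_k=g(x_k)$ and $f_k=f(x_k)$. The norm is Euclidean, $P$ is the projection onto $\mathcal B$, and $N_{\mathcal B}(x)$ is the normal cone. Two measures of stationarity are used:

$$d^1(x)=P(x-g(x))-x,\qquad \chi(x)=\operatorname{dist}(-g(x),N_{\mathcal B}(x)).$$

A stationary point is *nondegenerate* if $g_i\ne0$ for each component $i$ that is at a bound. The letters $c$ and $C$ denote positive constants, independent of $k$, whose values may change from line to line.

## 2. The algorithm and its reference value.

The parameters are $\delta,\eta\in(0,1)$, an interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, and an integer $M\ge1$. Let $f_k^{\max}=\max\{f_j:\max(0,k-M+1)\le j\le k\}$.

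**NGPA [12].** Given $x_0\in\mathcal B$, set $f_{-1}^r=f_0$. While $d^1(x_k)\neq0$:

1. Pick $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. Put $d_k=P(x_k-\bar\alpha_kg_k)-x_k$ and $e_k=-g_k^{\mathsf T}d_k$.
2. Pick $f_k^r\in[f_k,\max\{f_{k-1}^r,f_k^{\max}\}]$, in such a way that $f_k^r\le f_k^{\max}$ for infinitely many $k$.
3. With $f_R=f_k^r$ or $f_R=\min\{f_k^r,f_k^{\max}\}$, let $\alpha_k$ be the first of $1,\eta,\eta^2,\dots$ for which
$$f(x_k+\alpha_kd_k)\le f_R-\delta\alpha_ke_k. \tag{2.1}$$
4. Put $x_{k+1}=x_k+\alpha_kd_k$.

*Throughout sections 2–5, we assume that $g$ is locally Lipschitz and that the sequence of iterates is infinite and bounded.*

Define $R_k=\max\{f_k^r,f_k^{\max}\}$. Our analysis uses only two properties of the reference value.

R1. $f_k\le f_R\le R_k$ in iteration $k$, and $R_{k+1}\le R_k$.

R2. $R_k\le\max\{f_j:k-m_k\le j\le k\}$ for integers $m_k\in[0,k]$ with $k-m_k\to\infty$.

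To verify R1, note that $f_{k+1}\le R_k$ by (2.1). Hence $f_{k+1}^{\max}\le R_k$, and $f_{k+1}^r\le R_k$ by step 2. To verify R2, let $0=k_0<k_1<\cdots$ be resets. If $k_i\le k<k_{i+1}$, then $R_k\le R_{k_i}=f_{k_i}^{\max}$, so we can take $m_k=\min\{k,\,k-k_i+M-1\}$.

We call $m_k$ the *age* of the reference value. If $k_{i+1}/k_i\to1$, then $m_k=o(k)$. R1 and R2 also hold for a GLL search whose window $[k-m_k,k]$ has a nondecreasing left endpoint tending to infinity, so our results apply to that search as well.

Let $f_\infty=\limsup f_k$, and let $\mathcal S$ be the set of cluster points of the iterates at which $f=f_\infty$.

**PROPOSITION 2.1.** *The iterates have the following properties.*

P1. $\alpha_k\ge c$ *and* $c\|d^1(x_k)\|\le\|x_{k+1}-x_k\|\le C\|d^1(x_k)\|$.

P2. $\|x_{k+1}-x_k\|^2+|f_{k+1}-f_k|\le Ce_k$ *and* $e_k\le C(R_k-f_{k+1})$.

P3. $R_k$ *decreases to* $f_\infty$.

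P4. $\mathcal S$ *is a nonempty compact set of stationary points.*

P5. *If $f_k$ converges, then $e_k\to0$ and $d^1(x_k)\to0$.*

*Proof.* By [12, Prop. 2.1], we have $\|d_k\|^2\le\alpha_{\max}e_k$ and

$$\min\{1,\alpha_{\min}\}\|d^1(x_k)\|\le\|d_k\|\le\max\{1,\alpha_{\max}\}\|d^1(x_k)\|.$$

The segments $[x_k,x_k+d_k]$ lie in a compact set, so

$$|f(x_k+\alpha d_k)-f_k+\alpha e_k|\le C\alpha^2e_k\qquad(0\le\alpha\le1).$$

Thus (2.1) holds for every stepsize below a fixed threshold. P1 and P2 follow. P3 is immediate from R1 and R2.

If $f_{k+1}\to f_\infty$ along a subsequence, then P1–P3 show that $e_k$, $x_{k+1}-x_k$, and $d^1(x_k)$ tend to zero along it. This gives P4 and P5. ∎

This proof is valid on any closed convex set. It already shows that the bound on the gaps in [12, Cor. 2.3] can be omitted.

**COROLLARY 2.2.** *If $f$ is convex, then $f_k$ converges to the optimal value. If the minimizer is also unique, then $x_k$ converges to it.*

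*Proof.* By P4, $\limsup f_k$ is the optimal value. ∎

For nonconvex $f$, the iterates might fall well below the level $f_\infty$ and climb back to it before each reset. The next two sections give conditions that exclude this.

## 3. Local analysis.

### 3.1. Nondegenerate points.

Let $\mathcal C$ be a compact set of nondegenerate stationary points, near each of which $f$ has a Lipschitz Hessian. All stationary points close to a nondegenerate one have the same active bounds. Hence $\mathcal C$ splits into finitely many disjoint compact pieces, each contained in the relative interior of one face of $\mathcal B$.

Near one such piece, write $x=(y,\xi)$, where the face is given by $\xi=\xi^*$. Put $F(y)=f(y,\xi^*)$, and let $G$ and $H$ be the gradient and Hessian of $F$. With $\tau=1/\alpha_{\max}$, define

$$\psi(s)=\frac{\max\{s,0\}}{\max\{s,\tau\}^2}.$$

This function is nonnegative, bounded, and Lipschitz. Moreover, $0\le s\psi(s)\le1$, and $s\psi(s)=1$ for $s\ge\tau$.

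We apply $\psi$ to symmetric matrices through their eigenvalues. The resulting map is Lipschitz. Indeed, if $A$ and $A'$ have orthonormal eigenvectors $p_i$ and $p_j'$ with eigenvalues $s_i$ and $s_j'$, then

$$\|\psi(A)-\psi(A')\|_F^2=\sum_{i,j}(\psi(s_i)-\psi(s_j'))^2(p_i^{\mathsf T}p_j')^2\le C\|A-A'\|_F^2 .$$

The *shadow* of $x$ is

$$z(x)=\bigl(y-\psi(H(y))G(y),\ \xi^*\bigr). \tag{3.1}$$

The map $z$ is continuous near $\mathcal C$ and fixes each point of $\mathcal C$. We write $z_k=z(x_k)$ and $v_k=f(z_k)$.

**LEMMA 3.1.** *There exist a neighborhood $\mathcal N$ of $\mathcal C$ and $\sigma\in(0,1)$ such that the following hold whenever $x_k\in\mathcal N$.*

S1. $\|z_k-x_k\|^2+|v_k-f_k|+e_{k+1}\le Ce_k$ *and* $v_k\le f_k+Ce_k^{3/2}$.

S2. $\|z_{k+1}-z_k\|\le C(\chi(z_k)+e_k)$.

S3. $v_{k+1}\le v_k-c\,\chi(z_k)^2+Ce_k^2$.

S4. $e_k\le C(R_k-v_{k+1})$ *and* $f_{k+1}\le(1-\sigma)R_k+\sigma v_{k+1}$.

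*Proof.* We shrink $\mathcal N$ as needed. Since $d^1$ vanishes on $\mathcal C$, P1 shows that $e_k$ is small and that $x_{k+1}$ is close to the same piece of $\mathcal C$ as $x_k$. Put

$$G_k=G(y_k),\quad H_k=H(y_k),\quad \Psi_k=\psi(H_k),\quad b_k=\|\xi_k-\xi^*\|,\quad t=\alpha_k\bar\alpha_k\in[c,\alpha_{\max}].$$

By nondegeneracy, the projection in step 1 sends the $\xi$ components to $\xi^*$ and does not affect the $y$ components. Hence $b_{k+1}\le b_k$ and

$$e_k=\bar\alpha_k\|\nabla_yf(x_k)\|^2+\nabla_\xi f(x_k)^{\mathsf T}(\xi_k-\xi^*).$$

The last term lies between $cb_k$ and $Cb_k$. Since $\nabla_yf(x_k)=G_k+O(b_k)$, we obtain

$$c(\|G_k\|^2+b_k)\le e_k\le C(\|G_k\|^2+b_k). \tag{3.2}$$

By (3.2) and the Lipschitz continuity of $H$,

$$y_{k+1}=y_k-tG_k+O(e_k),\quad G_{k+1}=(I-tH_k)G_k+O(e_k),\quad \Psi_{k+1}=\Psi_k+O(e_k^{1/2}). \tag{3.3}$$

Together, (3.1)–(3.3) give $\|z_k-x_k\|^2+e_{k+1}\le Ce_k$. A Taylor expansion gives

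$$v_k=F(y_k)-G_k^{\mathsf T}\bigl(\Psi_k-\tfrac12\Psi_kH_k\Psi_k\bigr)G_k+O(e_k^{3/2}).$$

The matrix in parentheses is bounded and positive semidefinite. The signs of the components of $\nabla_\xi f$ imply that $0\le f_k-F(y_k)\le Cb_k$. This proves S1.

Now define $p=(I-H_k\Psi_k)G_k$. By (3.1), $\nabla_yf(z_k)=p+O(e_k)$. Since $z_k$ lies in the relative interior of the face and is close to $\mathcal C$,

$$\chi(z_k)=\|\nabla_yf(z_k)\|=\|p\|+O(e_k). \tag{3.4}$$

By (3.3), the $y$ part of $z_{k+1}-z_k$ is

$$s=-tG_k-\Psi_k(I-tH_k)G_k+\Psi_kG_k+O(e_k)=-tp+O(e_k).$$

This proves S2.

The matrix $I-H_k\Psi_k$ annihilates every eigenvector of $H_k$ whose eigenvalue is at least $\tau$. Therefore $p^{\mathsf T}H_kp\le\tau\|p\|^2$. Between the two shadows, the Hessian of $F$ is $H_k+O(e_k^{1/2})$. Hence

$$v_{k+1}-v_k\le-t\|p\|^2+\tfrac12t^2\tau\|p\|^2+C\bigl(e_k^{1/2}\|p\|^2+e_k\|p\|+e_k^2\bigr).$$

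Since $t\tau\le1$, $t\ge c$, and $e_k$ is small, the right side is at most $-\frac t4\|p\|^2+Ce_k^2$. With (3.4), this proves S3.

Finally, apply S1 at both $k$ and $k+1$. By P2,

$$ce_k\le R_k-f_{k+1}\le R_k-v_{k+1}+Ce_k^{3/2},\qquad f_{k+1}-v_{k+1}\le Ce_k\le C(R_k-f_{k+1}).$$

Absorbing $Ce_k^{3/2}$ in the first inequality and rearranging the second gives S4. ∎

### 3.2. Degenerate points.

At a degenerate point, the projection can cut off an oscillation, and (3.3) may fail. We then use the distance to the stationary point instead of the shadow. Consider the following conditions on a stationary point $x^*$.

D1. $x^*$ is a local minimizer of (1.1).

D2. $f$ is quadratic near $x^*$.

D3. $f$ is $C^2$ near $x^*$, and $\|x-x^*\|\le C\|d^1(x)\|$ for all feasible $x$ near $x^*$.

**LEMMA 3.2.** *If a stationary point $x^*$ satisfies* D1, D2, *or* D3, *then there exists $\rho>0$ such that*

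$$\|x_k-x^*\|<\rho\ \text{ and }\ f_k<f(x^*)\quad\Longrightarrow\quad\|x_{k+1}-x^*\|\ge\|x_k-x^*\|.$$

*Proof.* Under D1 the statement is vacuous. Otherwise, put $w=x_k-x^*$ and write $d_k=-\bar\alpha_kg_k+\nu$. If $\nu_i\ne0$, then component $i$ of $x_k+d_k$ is at a bound, and $\nu_i$ points from that bound into the box. For small $\rho$, the point $x_k+d_k$ is close to $x^*$, so the same bound is active at $x^*$. Thus $\nu_iw_i\ge0$ for all $i$, and $w^{\mathsf T}d_k\ge-\bar\alpha_kw^{\mathsf T}g_k$.

Expanding $f$ and $g$ about $x^*$ gives

$$w^{\mathsf T}g_k=2(f_k-f(x^*))-g(x^*)^{\mathsf T}w+E\le E,$$

where $E=0$ under D2 and $E=o(\|w\|^2)$ under D3. By P1,

$$\|x_{k+1}-x^*\|^2-\|w\|^2=2\alpha_kw^{\mathsf T}d_k+\|x_{k+1}-x_k\|^2\ge c\|d^1(x_k)\|^2-C|E|.$$

In either case, the right side is nonnegative when $\rho$ is small. ∎

## 4. Global convergence.

At nondegenerate points we use the following condition.

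N. $x^*$ is nondegenerate, $f$ has a Lipschitz Hessian near $x^*$, and for each $\epsilon>0$,
$$|f(x)-f(x^*)|\le\epsilon\,\chi(x)\quad\text{for all feasible $x$ sufficiently close to $x^*$.} \tag{4.1}$$

Inequality (4.1) follows from the Łojasiewicz inequality with any exponent $\theta\in(0,1)$:

$$|f(x)-f(x^*)|^\theta\le C\chi(x)\quad\text{for all feasible $x$ near $x^*$.} \tag{4.2}$$

**THEOREM 4.1.** *Suppose that each point of $\mathcal S$ satisfies at least one of* N, D1, D2, *and* D3. *Then, whatever the spacing of the resets, $f_k$ converges and*

$$\lim_{k\to\infty}\|d^1(x_k)\|=0.$$

*In particular, every cluster point is stationary.*

*Proof.* Add a constant to $f$ so that $f_\infty=0$. By P5, it suffices to show that $f_k\to0$. Suppose instead that $f_k\le-h_0<0$ infinitely often. For large $k$, let $j(k)$ be the last index $j\le k$ with $f_j\le-h_0$. Then $j(k)\to\infty$. Define

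$$\mathcal K=\{k: f_i<0\text{ for all } i\in[j(k),k]\}.$$

If $k\in\mathcal K$, then every index in $[j(k),k]$ belongs to $\mathcal K$.

*Step 1. The level $0$ is approached from below.* By P2, there exists $\gamma\in(0,1/2)$ such that $R_k-f_{k+1}\ge2\gamma(R_k-f_k)$. Since $R_k$ decreases to $0$, for each $h>0$ and all large $k$,

$$f_k\le-h\quad\Longrightarrow\quad f_{k+1}\le-\gamma h. \tag{4.3}$$

Let $h<h_0$, and take a large $j$ with $f_j\le-h_0$. Since $\limsup f_k=0$, there is a first $k>j$ with $f_k>-h$. By (4.3), $k\in\mathcal K$. Therefore

$$\limsup_{k\in\mathcal K}f_k=0. \tag{4.4}$$

Let $\mathcal C$ be the set of cluster points of $(x_k)_{k\in\mathcal K}$ that lie in $\mathcal S$. It is nonempty and compact.

*Step 2. No point of $\mathcal C$ satisfies* D1, D2, *or* D3. Suppose that $x^*\in\mathcal C$ does, and take $\rho$ from Lemma 3.2. By P2, $\|x_{i+1}-x_i\|^2\le C(R_i-f_{i+1})$. Hence there is a ball $B$ centered at $x^*$, on which $f>-h_0$, such that $x_{i+1}\in B$ implies $\|x_i-x^*\|<\rho$ for all large $i$.

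Take a large $k\in\mathcal K$ with $x_k\in B$. If $j(k)\le i<k$ and $x_{i+1}\in B$, then Lemma 3.2 gives $x_i\in B$, since $f_i<0$. By backward induction, $x_{j(k)}\in B$. This contradicts $f_{j(k)}\le-h_0$.

*Step 3. The shadow cannot climb.* By step 2, every point of $\mathcal C$ satisfies N, so Lemma 3.1 applies. In what follows, $c$ and $C$ do not depend on $\epsilon$ or $h$.

Given $\epsilon>0$, (4.1) provides an open set $\mathcal N'$, with $\mathcal C\subset\mathcal N'\subset\mathcal N$, on which $|f(z(x))|\le\epsilon\chi(z(x))$. If $h\in(0,h_0)$ is sufficiently small, then $x_i\in\mathcal N'$ for all large $i\in\mathcal K$ with $f_i>-h$. Otherwise, $\mathcal C$ would contain a point outside $\mathcal N'$.

Consider a large $k\in\mathcal K$ with $f_k>-\gamma h$. Let $j<k$ be the last index with $f_j\le-h$, so that $j\ge j(k)$. By (4.3), $f_{j+1}\le-\gamma h$, and hence $j+1<k$. For $j<i<k$, we have $x_i\in\mathcal N'$, and P2 gives $e_i\le Ch$. By S1, if $h$ is small, then

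$$v_{j+1}\le-\gamma h+Ch^{3/2}\le-\gamma h/2.$$

If $j<i<k$ and $v_i\le-\gamma h/2$, then $\chi(z_i)\ge\gamma h/(2\epsilon)$, and S3 gives

$$v_{i+1}\le v_i-c\Bigl(\frac{\gamma h}{2\epsilon}\Bigr)^2+Ch^2\le v_i,$$

provided $\epsilon$ was chosen small enough. By induction, $v_k\le-\gamma h/2$. S4 now yields

$$f_k\le R_{k-1}-\sigma\gamma h/2.$$

Since $R_{k-1}\to0$, this contradicts (4.4). ∎

The gradient inequality of Łojasiewicz [14] states that if $F$ is real analytic near $y^*$, then $|F(y)-F(y^*)|^\theta\le C\|\nabla F(y)\|$ near $y^*$ for some $\theta\in(0,1)$. If $f$ is analytic near $x^*$, we can apply this to the restriction of $f$ to the affine hull of each face containing $x^*$. Since $\chi(x)$ is at least the norm of the free components of $g(x)$, we obtain (4.2). Theorem 4.1 therefore has the following consequence.

**COROLLARY 4.2.** *Whatever the spacing of the resets, every cluster point of a bounded run of the NGPA is stationary in each of the following cases:*

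(a) *$f$ is quadratic;*

(b) *$f$ is real analytic and every point of $\mathcal S$ is nondegenerate or a local minimizer;*

(c) *$f$ is real analytic and $\mathcal B=\mathbb R^n$.*

## 5. Convergence of the iterates.

Theorem 4.1 still allows the iterates to wander along a continuum of stationary points. A mild condition on the age excludes this.

**THEOREM 5.1.** *Let $\theta\in(1/2,1)$. Suppose that each point of $\mathcal S$ is nondegenerate, satisfies* (4.2), *and has a neighborhood on which the Hessian of $f$ is Lipschitz. If $m_k=o(k)$, then $x_k$ converges to a stationary point $x^*$, and*

$$|f_k-f(x^*)|=O\bigl(k^{-1/(2\theta-1)}\bigr),\qquad \|x_k-x^*\|=O\bigl(k^{-(1-\theta)/(2\theta-1)}\bigr).$$

If $f$ is analytic, a common exponent $\theta$ exists because $\mathcal S$ is compact. Only nondegeneracy and $m_k=o(k)$ then need to be assumed.

*Proof.* Normalize $f_\infty=0$, and put $q=1/(2\theta-1)>1$. By Theorem 4.1 and P5, $f_k$, $e_k$, and the distance from $x_k$ to $\mathcal S$ tend to zero. Hence Lemma 3.1, with $\mathcal C=\mathcal S$, applies for all large $k$. Moreover, $v_k\to0$ and $\chi(z_k)\ge c|v_k|^\theta$. All indices below are taken to be large.

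By S1 and S4,

$$e_k\le Ce_{k-1}\le C(R_{k-1}+|v_k|). \tag{5.1}$$

Insert this in S3. Since $|v_k|\le C|v_k|^{1-\theta}\chi(z_k)$, the term $v_k^2$ can be absorbed, and

$$v_{k+1}\le v_k-c\,\chi(z_k)^2+CR_{k-1}^2. \tag{5.2}$$

*Step 1. Bounds for the shadow values.* Let $\beta_k=C_1R_{k-1}^{1/\theta}$ with $C_1$ large. By (5.2) and the monotonicity of $R_k$,

$$j\ge k\ \text{ and }\ |v_j|\ge\beta_k\quad\Longrightarrow\quad v_{j+1}\le v_j-c|v_j|^{2\theta}. \tag{5.3}$$

If $v_k<-\beta_k$, then (5.3) would make $v_j$ nonincreasing for $j\ge k$, contrary to $v_j\to0$. Thus $v_k\ge-\beta_k$.

Next, if $j\ge k$ and $v_j\le2\beta_k$, then $v_{j+1}\le2\beta_k$. This follows from (5.3) when $v_j\ge\beta_k$. Otherwise it follows from (5.2), since $1/\theta<2$ implies $CR_{k-1}^2\le\beta_k$. As long as the values remain above $2\beta_k$, (5.3) and the convexity of $v\mapsto v^{1-2\theta}$ give $v_{j+1}^{1-2\theta}\ge v_j^{1-2\theta}+c$. Consequently,

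$$v_j\le V_k:=2\beta_k+Ck^{-q}\qquad\text{for all } j\ge2k. \tag{5.4}$$

*Step 2. The reference value catches up.* Let $\bar m=1+\max_{j\le3k}m_j=o(k)$. For $2k\le j\le3k-\bar m$, R1, R2, S4, and (5.4) give

$$R_{j+\bar m}\le\max\{f_i:j<i\le j+\bar m\}\le(1-\sigma)R_j+\sigma V_k.$$

Applying this $\lfloor k/\bar m\rfloor$ times, and using $\beta_k=o(1)R_{k-1}$, we obtain

$$R_{3k}\le V_k+(1-\sigma)^{\lfloor k/\bar m\rfloor}R_{2k}\le Ck^{-q}+o(1)R_{k-1}.$$

For large $j$ and $k=\lfloor j/3\rfloor$, it follows that

$$j^qR_j\le C+\tfrac12(k-1)^qR_{k-1}.$$

By induction, $R_k=O(k^{-q})$. Step 1, (5.1), and S1 then show that $|v_k|$, $e_k$, and $|f_k|$ are $O(k^{-q})$.

*Step 3. The shadow path has finite length.* Summing (5.2) over $k\le j<2k$ gives

$$\sum_{j=k}^{2k-1}\chi(z_j)^2\le C(k^{-q}+k^{1-2q})\le Ck^{-q}.$$

By S2 and the Schwarz inequality,

$$\sum_{j=k}^{2k-1}\|z_{j+1}-z_j\|\le C\bigl(k^{(1-q)/2}+k^{1-q}\bigr)\le Ck^{(1-q)/2}.$$

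Summing these bounds for $k,2k,4k,\dots$ shows that $z_k$ converges to a point $x^*$ with error $O(k^{(1-q)/2})$. By S1, $\|x_k-z_k\|=O(k^{-q/2})$. Since $(q-1)/2=(1-\theta)/(2\theta-1)$, the theorem follows. ∎

## 6. Counterexamples.

Fix any $\delta\in(0,1/2]$, $\eta\in(0,1)$, and $M\ge1$. We construct runs of the NGPA with $f_R=f_k^r$ in which every trial step is accepted. The reference value is held constant except at designated resets, where it is set to $f_k$. The trial stepsizes and the interval $[\alpha_{\min},\alpha_{\max}]$ are part of the construction.

### 6.1. Controlling the oscillations.

Each cost depends on slow variables $y$ and on $N\le4$ *modes* $w_i$. It contains the term

$$Q=\tfrac12\sum_{i=1}^N\lambda_iw_i^2,\qquad|\lambda_i-i|\le\tfrac14 .$$

The modes are kept at size $O(a)$, where the small scale $a$ is specified in each example. With the slow variables frozen, a step of size $t$ is described by the model

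$$w_i^+=\max\{(1-t\lambda_i)w_i,\,-\zeta_i\}. \tag{6.1}$$

Either no bounds act, and every $\zeta_i$ is $\infty$, or else $a\le\zeta_i\le3a$ for every $i$.

**LEMMA 6.1.** *Suppose that no bounds act. Let $w$ and $w'$ have nonzero components with $2^{-L}\le|w_i'/w_i|\le2^L$, where $L\ge1$ is an integer. Then $NL$ steps of* (6.1) *take $w$ to a vector with components $\pm w_i'$. The stepsizes lie in $[c,C]$, and mode $i$ never exceeds $C\max\{|w_i|,|w_i'|\}$ in magnitude. The constants are absolute.*

*Proof.* Let $\pi$ be the polynomial of degree at most $N$ with

$$\pi(0)=1,\qquad \pi(\lambda_i)=(-1)^i|w_i'/w_i|^{1/L}.$$

Its coefficients are bounded by an absolute constant. It changes sign $N$ times in $(0,\lambda_N)$, so $\pi(s)=\prod_{j=1}^N(1-t_js)$ with $t_j>1/\lambda_N$ and $\sum t_j=-\pi'(0)\le C$. Repeat the steps $t_1,\dots,t_N$ a total of $L$ times. ∎

We call this operation *steering*. Let $\epsilon>0$ be small. The modes are *at rest* if $\epsilon a/2\le|w_i|\le2\epsilon a$ for all $i$. A *flip* is a step of size $3$, which reverses all signs. To *settle* is to take damping steps of size $1/5$ until all $|w_i|\le\epsilon a$, and then to steer to $|w_i|=\epsilon a$. Three kinds of *moves* lead from rest to rest.

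*Pulse in mode $i$* (no bounds). Steer to $|w_i|=a$ and $|w_j|=\epsilon a$ for $j\ne i$. Then steer all modes back to magnitude $\epsilon a$. Use $L=\lceil\log_2(2/\epsilon)\rceil$ both times. Summing over the steps of the pulse, we have, with absolute constants,

$$\sum_kt_kw_{ki}^2\ge ca^2,\qquad \sum_kt_kw_{kj}^2\le C\epsilon^2\log(1/\epsilon)\,a^2\quad(j\ne i). \tag{6.2}$$

*Collision in mode $i$* (with bounds). Steer to $|w_i|=\epsilon a$ and $|w_j|=\epsilon^3a$ for $j\ne i$. Flip if necessary to make $w_i>0$. Take the step $t$ with $(t\lambda_i-1)w_i=4a$, and then settle. This $t$ is of order $1/\epsilon$, so it leaves the other modes of order $\epsilon^2a$. For small $\epsilon$, a bound acts exactly once in the move. It raises mode $i$ by $4a-\zeta_i\in[a,3a]$.

*Spike.* Flip if necessary to make $w_1<0$. Take a *long step* of size $t\in[3,T]$, reset the reference value, and settle.

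There is an absolute constant $K$ such that, for small $\epsilon$, every step other than a damping step or a long step satisfies

$$\tfrac12\sum_i\lambda_i(w_i^+)^2+t\sum_i\lambda_i^2w_i^2\le(K-1)a^2. \tag{6.3}$$

Indeed, $\|w^+\|\le Ca$ for all these steps, and either $t\le C$ and $\|w\|\le Ca$, or $t\le C/\epsilon$ and $\|w\|\le C\epsilon a$. We fix this $K$. We then choose $T=T(\epsilon)$ so that a long step of size $T$ gives $Q\ge2Ka^2$. For fixed $\epsilon$, each move has a bounded number of steps, and $w=O(a)$ throughout. The stepsizes lie in a compact subinterval of $(0,\infty)$, which we take as $[\alpha_{\min},\alpha_{\max}]$.

Each move is planned in the model and then executed by the NGPA. The examples have the following properties as $a\to0$, with all other parameters fixed and $w=O(a)$.

E1. The gradient is $(0,\lambda_1w_1,\dots,\lambda_Nw_N)+o(a)$, and the Hessian has norm at most $5$. A step changes $\lambda_i$ by $o(1)$, and it changes $a$ and any finite $\zeta_i$ by $o(a)$.

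E2. $f-Q\le f^r-Ka^2$, where $f^r$ is the current reference value.

The map (6.1) is Lipschitz and the moves have bounded length. By E1 and induction, the true modes follow the model to within $o(a)$, so each move ends at rest when $a$ is small.

A damping step passes the test (2.1), since $f(x_k+d_k)\le f_k-e_k/2$ and $\delta\le1/2$. A step satisfying (6.3) passes it by E1, E2, and the inequality $e_k\le t\|g_k\|^2$. Hence only the long steps need to be checked. Each run starts at the reset point of a spike, so that $f_0^r=f_0$.

### 6.2. Nonstationary cluster points.

The first example shows that "for each $\epsilon$" in condition N cannot be weakened to "for some $\epsilon$." Its cost has a spiral valley like the Mexican hat in [1], but here the iterates travel up the valley.

**THEOREM 6.2.** *There exist a $C^\infty$ function on $\mathbb R^6$ and a bounded unconstrained run of the NGPA with $\limsup\|g_k\|>0$. Moreover, $|f(x)-f_\infty|\le C\|g(x)\|$ near $\mathcal S$.*

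*Proof.* Let $(r,\phi)$ be polar coordinates for $y\in\mathbb R^2$, with unit vectors $\hat r$ and $\hat\phi$. For $3/4\le r<1$, put

$$s=\frac1{1-r},\qquad\vartheta=s-\phi,\qquad W(y)=\exp\bigl(-\kappa(s+2\sin\vartheta)\bigr),$$

where $\kappa>0$ is chosen below. Set $W=0$ for $r\ge1$, and extend $W$ smoothly to $r<3/4$. Each derivative of $W$ is bounded by a polynomial in $s$ times $e^{-\kappa s}$, so $W\in C^\infty$. Let $b_1,\dots,b_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$, and define

$$f(y,w)=-KW(y)+\frac12\sum_{i=1}^4\Bigl(i-\frac{b_i^{\mathsf T}y}8\Bigr)w_i^2,\qquad a=\sqrt W .$$

For $3/4\le r<1$,

$$\nabla W=\kappa W\Bigl[-(1+2\cos\vartheta)s^2\,\hat r+\frac{2\cos\vartheta}r\,\hat\phi\Bigr]. \tag{6.4}$$

A step changes $y$ by

$$\Delta y=tK\nabla W+\frac t{16}\sum_iw_i^2b_i=O(s^2W).$$

Since $W$ is exponentially small in $s$, E1 holds. E2 holds as long as $f^r>0$.

Regard $\phi$ as a real variable that changes continuously along the run. By (6.4), each step changes $\vartheta$ by

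$$\Delta\vartheta=tW\bigl[-K\kappa(1+2\cos\vartheta)s^4+O(s^2)\bigr].$$

For large $s$, this increment is small. It is positive for $\vartheta\in[\pi,\pi+\frac12]$ and negative for $\vartheta\in[2\pi-\frac12,2\pi]$. We start with $\vartheta\in[\pi,2\pi]$. If $\phi_0$ is large, then $\vartheta$ stays in this interval as long as $\phi\ge\phi_0-1$. Consequently, $a\to0$ as $\phi\to\infty$, and $a$ is bounded away from zero when $\phi$ is bounded.

A pulse changes $\phi$ by

$$\Delta\phi=\frac1{16r}\sum_j(b_j^{\mathsf T}\hat\phi)\sum_kt_kw_{kj}^2+\frac{2K\kappa W\cos\vartheta}r\sum_kt_k+o(W).$$

For either choice of sign, some $i$ satisfies $\pm b_i^{\mathsf T}\hat\phi\ge1/\sqrt2$. Choose $\epsilon$ small, then $\kappa$ small, and then $\phi_0$ large. By (6.2), a pulse in mode $i$ gives $\pm\Delta\phi\ge cW$. Thus finitely many pulses suffice to increase $\phi$ beyond any given value, or to bring it back to $[\phi_0-1,\phi_0]$.

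The run repeats the following cycle. Bring $\phi$ back to $[\phi_0-1,\phi_0]$. Then increase $\phi$ until $a^2$ is small compared with the current $f^r>0$, and perform a spike with $t=T$. Its long step has $f_{k+1}+\delta e_k=O(a^2)$, which we make smaller than $f^r/2$. The step is therefore accepted. The new reference value is at least $(K-o(1))a^2>0$, so the cycle can be repeated.

In every cycle the modes are at rest with $\phi\le\phi_0$ at some iteration, and there $\|g_k\|\ge\lambda_1|w_1|$ is bounded away from zero. Hence $\limsup\|g_k\|>0$.

Finally, $f_\infty=0$, and $\mathcal S$ lies in the circle $r=1$, $w=0$. Since $\cos\vartheta$ and $1+2\cos\vartheta$ have no common zero, (6.4) gives $W\le C\|\nabla W\|$. Near the circle, it follows that

$$|f|\le C(\|\nabla_yf\|+\|w\|^2)\le C\|g\|.\qquad∎$$

The second example shows that nondegeneracy cannot be deleted from condition N. Here the projection itself pushes the iterates uphill.

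**THEOREM 6.3.** *There exist a function with a Lipschitz Hessian on $[-1,1]\times[0,1]^4$ and a run of the NGPA for which $\mathcal S=\{0\}$, inequality* (4.2) *holds at $0$ with $\theta=3/4$, and $\limsup\|d^1(x_k)\|>0$.*

*Proof.* Write $x=(y,\xi)$ and $r=\|x\|$. For a parameter $\omega$ to be chosen, define

$$\zeta_i(r)=r^2\bigl(2+\sin(\omega\log r+i\pi/2)\bigr),\qquad w_i=\xi_i-\zeta_i(r),$$

$$f(x)=-Kr^4+\frac12\sum_{i=1}^4i\,w_i^2,\qquad a=r^2,$$

with $\zeta_i(0)=0$. The derivatives of order $j$ of $f-\frac12\sum i\xi_i^2$ are $O(r^{3-j})$ for $0\le j\le3$. Hence the Hessian is Lipschitz. The gradient is

$$g=(0,w_1,2w_2,3w_3,4w_4)+D\,\frac xr,\qquad D=-\sum_ii\,w_i\zeta_i'(r)-4Kr^3. \tag{6.5}$$

We first verify (4.2). If $x\neq0$ and $\xi_i=0$, then $g_i<0$. Thus $\chi=\|g\|$ near the origin. Fix a small $\gamma>0$, and note that $\zeta_i'=O(r)$. For small $r$ there are two cases.

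- If $\|w\|\le\gamma r^2$, then $|D|\ge Kr^3$ and $|y|\ge r/2$. Hence $\|g\|\ge Kr^3/2$, while $|f|\le Cr^4$.
- If $\|w\|>\gamma r^2$, then $|D|\le Cr\|w\|$. Hence $\|g\|\ge\|w\|/2$, while $|f|\le C\|w\|^2$.

This proves (4.2) with $\theta=3/4$. It also shows that the origin is an isolated stationary point.

The run has $0<y\le2y_0$, with $y_0$ small, and $w=O(a)$. Then $\xi=O(y^2)$ and $r=y+O(y^3)$. By (6.5), a step changes $y$ and $r$ by $O(y^3)$, and it changes $\zeta_i$ by $O(y^4)$. Thus E1 holds, and the model is (6.1) with bounds. E2 holds as long as $f^r>0$.

Consider a collision in mode $i$, and let $\nu_j$ be the total amount that the projection adds to $\xi_j$. Summing over the steps of the move gives

$$\Delta\xi_j=-\sum_kt_k\,j\,w_{kj}+\nu_j+o(a).$$

Combining this with the $y$ component of (6.5), we obtain

$$\Delta y=\sum_j\zeta_j'(r)(\nu_j-\Delta\xi_j)+4Ky^3\sum_kt_k+o(y^3).$$

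Up to errors $o(a)$, we have $\nu_i\in[a,3a]$, $\nu_j=0$ for $j\ne i$, and $|\Delta\xi_j|\le4\epsilon a$. Also,

$$|\zeta_j'(r)-\omega r\cos(\omega\log r+j\pi/2)|\le6r.$$

For either choice of sign, some $i$ satisfies $\pm\cos(\omega\log r+i\pi/2)\ge1/\sqrt2$. For this $i$,

$$\pm\Delta y\ge y^3\bigl[\omega(2^{-1/2}-16\epsilon)-C-o(1)\bigr],$$

where $C$ depends on $\epsilon$ but not on $\omega$. Choose $\epsilon$ small, then $\omega$ large, and then $y_0$ small. Each collision then moves $y$ by at least $y^3$ in the direction of our choice.

We now cycle as in Theorem 6.2. Increase $y$ until $y\ge y_0$. Then decrease it until a long step of size $T$ satisfies $f_{k+1}+\delta e_k\le f^r/2$, and perform the spike. The reference values are positive and tend to zero, so $\mathcal S=\{0\}$ by P3 and P4. The iterates also have a cluster point with $y_0\le y\le2y_0$, and this point is not stationary. ∎

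### 6.3. Nonconvergent iterates.

The last example shows that the condition $m_k=o(k)$ in Theorem 5.1 cannot be replaced by $\limsup m_k/k\le\beta$ for any absolute constant $\beta>0$.

**THEOREM 6.4.** *Let*

$$f(y,w)=\tfrac12(1-y)w_1^2+\tfrac12(2+y)w_2^2,\qquad\mathcal B=[-\tfrac14,\tfrac14]\times\mathbb R^2.$$

*For each $\beta\in(0,1/2)$, there exist an interval $[\alpha_{\min},\alpha_{\max}]$ and a bounded run of the NGPA with $\limsup m_k/k\le\beta$ whose iterates do not converge. All its cluster points are global minimizers in the interior of $\mathcal B$.*

*Proof.* Take $a=(f^r/K)^{1/2}$, and update it at each reset before settling. A step changes $y$ by $t(w_1^2-w_2^2)/2=O(a^2)$. Hence E1 and E2 hold, apart from this planned change of $a$ by a bounded factor. For small $\epsilon$, (6.2) shows that a pulse in mode 1 increases $y$ by at least $cf^r$, and a pulse in mode 2 decreases it by at least $cf^r$.

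Consider the long step of a spike. The resulting cost is below $f^r/2$ when $t=3$ and above $f^r$ when $t=T$. Choose $t\in[3,T]$ so that it equals $(1-\beta)f^r$. Since $t\lambda_i-1\ge5t/12$, we have $t\|w\|\le C\|w^+\|\le C\sqrt{f^r}$. Since also $\|w\|\le C\epsilon a$,

$$e_k\le Ct\|w\|^2\le C\epsilon f^r,$$

with absolute constants. If $\epsilon$ is small relative to $\beta$, then $\delta e_k\le\beta f^r$ and the step is accepted. The reference value after the $i$th reset is therefore $(1-\beta)^if_0$.

Between consecutive spikes, perform $\lceil1/f^r\rceil$ pulses. Use mode 1 until $y\ge1/8$, then mode 2 until $y\le-1/8$, and continue to alternate in this way. The spikes move $y$ by a total of $O(f_0/\beta)$, which is less than $1/16$ when $f_0$ is small. Hence $|y|\le1/5$ throughout. The pulses between two spikes move $y$ through a total distance of at least $c$, so each target is reached infinitely often. Thus $y_k$ does not converge, while $w_k\to0$.

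Every pulse has the same number $n_0$ of steps, and the spikes have bounded length. Therefore

$$k_{i+1}-k_i=\frac{n_0}{f_0}(1-\beta)^{-i}+O(1).$$

It follows that $k_i/k_{i+1}\to1-\beta$, and hence $\limsup m_k/k\le\beta$. ∎

## 7. Conclusions.

For bounded runs, the requirement that the reference value be reset infinitely often already makes every cluster point stationary in several important cases. These include convex costs, quadratic costs on a box, and analytic costs whose stationary cluster points are nondegenerate. In the last case, an age of $o(k)$ also gives convergence of the iterates. The examples show that smoothness alone does not suffice, that strict complementarity plays a real role, and that the order $o(k)$ is sharp when the stepsize interval is arbitrary.

Two questions remain open. We do not know whether Corollary 4.2 holds for every analytic cost on a box, since the cost in Theorem 6.3 is not analytic. Also, our examples use the freedom to choose the trial stepsizes, and they do not show that the same failures occur with Barzilai–Borwein stepsizes.
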